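# THE OPTIMAL RESAMPLING RATIO FOR INDEPENDENT DRAWS FROM A POSITIVE HARRIS CHAIN

Claude

*Autonomous unpublished manuscript*

*Abstract:* A resampling rule selects and orders $m$ of $M$ simulated values so that they can be used as a random sample from a target distribution. We study this problem when the $M$ values come from a stationary positive Harris recurrent Markov chain. The error is the total variation distance between the whole output and an independent sample, and the rule may depend on the target and on the law of the chain. We show that (a) the infimum of the ratios $M/m$ at which the error vanishes is exactly the larger of two constants, one measuring duplication and the other the waiting time for rare events, (b) when the target is the stationary distribution, $M=O(m)$ suffices if and only if the chain has positive conductance, and (c) for a nonatomic chain with a transition density and a compact transition operator, the optimal ratio is the same as for independent inputs, however strong the autocorrelation. An explicit algorithm, which uses only the transition density and the unnormalized target, attains the optimal ratio when the chain is a strict $L^2$ contraction with a square integrable transition density. Finite-sample bounds are also given. They yield a sharp threshold for $M$ in a high-dimensional Gaussian autoregression.

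*Key words and phrases:* Conductance, effective sample size, hitting time, importance weight, Markov chain Monte Carlo, pool size, soft local time.

## 1. Introduction

Simulated values are most easily used when they can be treated as an independent and identically distributed (i.i.d.) sample from a target distribution $f$. The sampling/importance resampling algorithm of Rubin (1987) aims at such a sample by selecting $m$ values from a pool of $M$ independent draws from another distribution $h$. Li (2007) chose $M$ to control duplication in the output, which he used as a measure of dependence. He showed that the choice is governed by the right tail of the importance weight, and that $M=O(m)$ is possible exactly when the weight is bounded.

In much Bayesian computation the available pool is a run of a Markov chain. Its value is usually reported as an effective sample size, which compares the variance of one average with its variance under independence. This does not say how many independent draws can be taken from the run. In this paper we answer that question, measuring the error by the total variation distance for the joint law of the output.

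Several earlier results bear on the problem. For an independent pool and $m=1$, Block and Polyanskiy (2023) and Shin, Pang and Jun (2026) studied the best total variation error. For chains, stopping rules give exact draws at a cost related to the mixing time (Aldous, Lovász and Winkler (1997)).

The closest work uses the soft local times of Popov and Teixeira (2015). Černý and Teixeira (2016, Theorem 3.1) placed the range of a finite chain between those of two i.i.d. samples of sizes $(1\pm\epsilon)M$. De Bernardini, Gallesco and Popov (2018) compared an unordered run with an i.i.d. sample on a compact space, for Hölder transition densities bounded away from zero and from two. These assumptions exclude rejected proposals and coordinatewise updates on continuous spaces, as well as long excursions into the tails.

We find the exact optimal ratio $M/m$ for every positive Harris chain, without reversibility, smoothness or a rate of convergence. There are only two obstructions to independence. They are general forms of the two features considered by Li (2007), duplication and the behaviour of rare events. The optimal ratio is the maximum of the two corresponding constants, and autocorrelation has no further effect on it.

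Section 2 describes the problem and an algorithm. The optimal ratio is found in Section 3, bounds for finite $m$ are given in Section 4, and Section 5 concludes. Proofs are in the appendix.

## 2. Resampling from a Markov Chain

Let $(Z_i)$ be a stationary positive Harris recurrent chain with transition operator $P$. The pool is $X_1,\ldots,X_M$, where $X_i=g(Z_i)$ for a measurable $g$, so that auxiliary variables are allowed. All spaces are standard Borel. Let $h$ be the law of $X_i$, and let the target $f$ have density $\omega$ with respect to $h$. Thus $\omega$ is the normalized importance weight. We write $h(\varphi)=\int\varphi\,dh$, and $h^k$ for the $k$-fold product of $h$.

A *resampling rule* chooses distinct indices $I_1,\ldots,I_m$, possibly at random, after seeing the pool. Its output is $Y_j=X_{I_j}$, $j=1,\ldots,m$. Define

$$\Delta(m,M)=\inf\, d_{\rm TV}\{\mathcal L(Y_1,\ldots,Y_m),f^m\},$$

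where the infimum is over all rules, and set $\Delta(m,M)=1$ if $M<m$. The rule may depend on $f$ and on the law of the chain. The *optimal resampling ratio* is

$$\rho=\inf\Big\{c>0:\lim_{m\to\infty}\Delta(m,\lceil cm\rceil)=0\Big\},$$

with $\inf\emptyset=\infty$.

The following rule applies to any pool in which $X_i$ has a known conditional density $q_i$ given everything generated earlier. Examples are the states of a Gibbs sampler after complete sweeps, and the proposals of a random walk Metropolis sampler. Here $f(x)$ and $q_i(x)$ are densities with respect to a common $\sigma$-finite measure $dx$.

**Step 1.** (Sampling Step) Generate the pool and, independently, standard exponential variables $E_1,\ldots,E_M$. Put $G_i(x)=\sum_{j\le i}E_jq_j(x)$.

**Step 2.** (Resampling Step) Give $X_i$ the key $G_i(X_i)/f(X_i)$. Output the $m$ values with the smallest keys, in increasing order of key.

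The normalizing constant of $f$ is not needed. The algorithm makes $M$ evaluations of $f$ and $O(M^2)$ evaluations of the $q_j$. The function $G_i$ is the soft local time of Popov and Teixeira (2015), and the ordering by keys follows the Poisson process view of Monte Carlo in Maddison (2016). For an independent pool the algorithm is equivalent to the sequential Poisson sampling of Ohlsson (1998).

## 3. Asymptotic Relation between $M$ and $m$

We first measure duplication. For a finite set $s$ of indices, write $X_s=(X_i)_{i\in s}$. By the Lebesgue decomposition there is an $h^{|s|}$-null set $N_s$ outside which the law of $X_s$ is absolutely continuous with respect to $h^{|s|}$. We use the same $N_s$ for all translates of $s$, and take $N_s=\emptyset$ if $|s|\le1$. Call $s$ *free* if $X_s\notin N_s$. Up to null events, this does not depend on the choice of $N_s$. For a target with a density on $\mathbb R^d$, a set is not free if two of its values coincide, or merely share a coordinate.

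If $s'\subset s$, then $\{x_s:x_{s'}\in N_{s'}\}$ is $h^{|s|}$-null. Hence subsets of free sets are almost surely free. By subadditivity, the limit

$$\Lambda(\varphi)=\lim_{M\to\infty}\frac1M\,\mathrm E\max_{\substack{s\subset\{1,\ldots,M\}\\ s\text{ free}}}\ \sum_{i\in s}\varphi(X_i)$$

exists for measurable $0\le\varphi\le1$. The *duplication constant* is

$$D=\sup\Big\{\frac{f(\varphi)}{\Lambda(\varphi)}:0\le\varphi\le1,\ f(\varphi)>0\Big\}.\tag{1}$$

As $\Lambda(\varphi)\le h(\varphi)$, we have $D\ge\operatorname{ess\,sup}\omega\ge1$.

Next we measure the wait for rare events. Let

$$\tau(A)=\min\{n:\Pr(X_1\notin A,\ldots,X_n\notin A)\le e^{-1}\}$$

be the typical time needed to reach $A$. The *rare event constant* is

$$R=\lim_{\epsilon\downarrow0}\ \sup\{f(A)\tau(A):0<f(A)\le\epsilon\},\tag{2}$$

where $\sup\emptyset=0$. When $f=h$, one may think of $1/R$ as the smallest extremal index over all families of rare sets.

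The following theorem is our main result. It is proved in Appendices A.1–A.3.

**Theorem 1.** *For every stationary positive Harris recurrent chain, every $g$, and every target $f\ll h$,*

$$\rho=\max(D,R).$$

*Moreover, $\rho$ is finite if and only if $R$ is finite.*

That each constant is a lower bound is easy. The converse is harder, because approximate conditions have to produce an almost exact coupling: neglecting a region of probability $1/m$ already gives a nonvanishing error. We treat most of the space by soft local times, and an exceptional set by a matching argument. The two constructions compete for the same parts of the run, so each choice of exceptional set leaves a further set uncovered. We arrange that these uncovered sets are disjoint for many choices, and then average.

For the rest of this section let $X_i=Z_i$. The conductance and the Poincaré constant of the chain are

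$$\Phi=\inf_{0<h(A)\le1/2}\frac{\Pr(X_1\in A,X_2\notin A)}{h(A)},\qquad \gamma_0=\inf_u\frac{\langle u,(I-P)u\rangle}{\mathrm{Var}_h(u)},$$

where $u$ ranges over nonconstant functions in $L^2(h)$. For a reversible chain, $\gamma_0$ is the spectral gap. Cheeger's inequality (Lawler and Sokal (1988)), applied to $(P+P^*)/2$, says that $\Phi>0$ if and only if $\gamma_0>0$.

**Corollary 1.** *Let $X_i=Z_i$ and $f=h$. Then $\rho<\infty$ if and only if $\Phi>0$. In that case $R\le1/\gamma_0$.*

Positive conductance thus plays the part that boundedness of the weight plays in Theorem 2 of Li (2007). The next result covers Metropolis–Hastings samplers with proposal densities, and Gibbs samplers with complete sweeps.

**Corollary 2.** *Let $X_i=Z_i$, let $h$ be nonatomic, and suppose that*

$$P(x,\cdot)=\{1-a(x)\}\delta_x+Q(x,\cdot),\qquad Q(x,\cdot)\ll h.$$

*Then $D=\operatorname{ess\,sup}(\omega/a)$ and $\rho\le\gamma_0^{-1}\operatorname{ess\,sup}\omega$. If $a$ is bounded away from zero and $Q$ is compact on $L^2(h)$, then*

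$$\rho=\operatorname{ess\,sup}\frac{\omega}{a}.$$

In the compact case only the weight and the probability of moving matter. If the chain always moves and $f=h$, then $\rho=1$. All but $o(M)$ of its states can then be rearranged into a sample whose distance from an i.i.d. sample tends to zero. This is consistent with the inflated variance of ergodic averages, because the rule uses $f$ to decide which states to discard, much as a control variate does.

Table 1 gives some examples. In it $0<\theta<1$, $H_d=\sum_{j\le d}1/j$, and $f=h$ except in the first row.

Table 1. The duplication constant and the optimal resampling ratio.

| Pool | $D$ | $\rho$ |
|---|---|---|
| Independent draws from a nonatomic $h$ | $\operatorname{ess\,sup}\omega$ | $\operatorname{ess\,sup}\omega$ |
| Gaussian AR(1) with coefficient $\theta$ | $1$ | $1$ |
| The same chain, moving with probability $a$ | $1/a$ | $1/a$ |
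| Random scan Gibbs sampler, product of $d$ nonatomic laws | $dH_d$ | $dH_d$ |
| Cauchy AR(1) with coefficient $\theta$ | $1$ | finite, at least $1/(1-\theta)$ |

The first three rows follow from Corollary 2.

In the fourth row, a set is free exactly when every coordinate is redrawn between its successive members. Choosing indices greedily gives the largest free set, with mean spacing $dH_d$, and the chosen values have law $h$. Thus $\Lambda(\varphi)\ge h(\varphi)/(dH_d)$, with equality at $\varphi=1$. Also $R\le1/\gamma_0=d$.

In the last row the extremal index is $1-\theta$, so $h(A)\tau(A)\to1/(1-\theta)$ for $A=(x,\infty)$ as $x\to\infty$ (Davis and Resnick (1985)). The conductance is positive because, for $z$ in any bounded interval, $P(z,\cdot)$ dominates a fixed multiple of $h$. The last two rows show that neither constant can be omitted from Theorem 1.

## 4. Determination of $M$ for Finite $m$

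The general rule behind Theorem 1 is not explicit. We now analyse the algorithm of Section 2. Write $\mathrm{Po}(t)$ for a Poisson variable with mean $t$. We use the contraction condition

$$\|Pu\|\le(1-\gamma)\|u\|\quad\text{for all $u$ of mean zero},\tag{3}$$

where $0<\gamma\le1$, and means and $L^2$ norms refer to the stationary law of $Z_i$. In Theorem 2 and Corollary 3, $X_i$ need not be a function of $Z_i$; it may be a proposal made from $Z_{i-1}$.

**Theorem 2.** *For any pool with conditional densities $q_i$, and any $t>0$, the total variation distance between the output of Steps 1–2 and $f^m$ is at most*

$$\Pr\{\mathrm{Po}(t)<m\}+\mathrm E\int\{tf(x)-G_M(x)\}_+\,dx.\tag{4}$$

*Suppose that $q_i=q(Z_{i-1},\cdot)$ for a stationary chain satisfying* (3). *Put $h(x)=\mathrm E\,q(Z_0,x)$ and $\chi(x)=\mathrm E\,q(Z_0,x)^2/h(x)^2$, and let $f\ll h$. Then, for $0<\eta<1$, the second term of* (4) *is at most*

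$$\int\{t\omega-(1-\eta)M\}_+\,dh+\frac{2}{\gamma\eta}\int\chi\exp\Big(-\frac{\gamma\eta^2M}{8\chi}\Big)\,dh.\tag{5}$$

The last term is the price of dependence, and does not involve $f$. It is a general state space counterpart of the estimate of Černý and Teixeira (2016).

To determine $M$ numerically, suppose that $\omega\le\omega_0$ and $\chi\le\chi_0$, and choose $t$ with $\Pr\{\mathrm{Po}(t)<m\}\le\delta/2$. The error is then at most $\delta$ whenever

$$M\ge\max\Big\{\frac{\omega_0t}{1-\eta},\ \frac{8\chi_0}{\gamma\eta^2}\ln\Big(\frac{4\chi_0}{\gamma\eta\delta}\Big)\Big\}.$$

The second quantity is free of $m$, so dependence imposes only a fixed minimum run length.

**Corollary 3.** *In the Markov setting of Theorem 2, suppose that $h(\chi)<\infty$. The error of Steps 1–2 tends to zero in each of the following cases:*

*(a) $M=\lceil cm\rceil$ with $c>\operatorname{ess\,sup}\omega$;*

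*(b) $h(e^{s\omega})<\infty$ for some $s>0$, and $M=\lceil cm\ln m\rceil$ with $c>1/s$;*

*(c) $h(\omega^p)<\infty$ for some $p>1$, and $M=\lceil cm^{p/(p-1)}\rceil$ with $c>0$.*

*No rule has vanishing error when $M=\lceil cm\rceil$ with $c<\operatorname{ess\,sup}\omega$.*

These are the three orders that Li (2007) obtained for controlling duplicates from an independent pool. Here they give joint independence from a dependent pool. When $X_i=Z_i$, the condition $h(\chi)<\infty$ says that $P$ is Hilbert–Schmidt. For the Gaussian AR(1) chain, $h(\chi)=1/(1-\theta^2)$.

In high dimension $\chi$ can be very large, and the ratio $\rho$ may be reached only for very large $m$. The next theorem concerns smaller $m$. Let $p_j$ be the density of $(X_0,X_j)$ with respect to $h^2$, set to infinity on a null set carrying the singular part. Put

$$\epsilon_j(K)=\Pr\{p_j(X_0,X_j)>K\},\qquad \beta_j=d_{\rm TV}\{\mathcal L(X_0,X_j),h^2\}.$$

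**Theorem 3.** *Let $X_i=Z_i$ and $f=h$. Let $k$ and $L$ be positive integers, and let $K\ge1$.*

*(a) Suppose that* (3) *holds, $0<\eta\le1/10$, $k\ge1/\gamma$, and $\epsilon_k(K)\le\eta/(\gamma L)$. If $M\ge1+\lceil(1+4\eta)m\rceil k+10m/\gamma$, then*

$$\Delta(m,M)\le\frac{8K}{\eta}\exp\Big(-\frac{\eta^2m}{32K}\Big)+\frac{2}{\eta^2m}+\frac{\gamma L}{m}+\frac{5m\beta_L}{\gamma L}.$$

*(b) If $r=m-1-M/k>0$, then*

$$\Delta(m,M)\ge1-\frac2r\Big[M\sum_{j=1}^{k-1}\{1-\epsilon_j(K)\}+\frac{m^2k}{K}\Big].$$

Both bounds point to the lag at which the information $\ln p_k(X_0,X_k)$ falls to about $\ln m$. This is the threshold familiar from the approximation of channel outputs (Han and Verdú (1993)). In the following example the bounds agree to first order.

**Corollary 4.** *Let the chain have $d$ independent Gaussian AR(1) coordinates with a fixed coefficient $\theta\in(0,1)$, and let $f=h$. Suppose that $d\to\infty$, $m\ge d$, and $\ln m=d^{\alpha+o(1)}$ with $0\le\alpha<1$. Put*

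$$k^*=\frac{(1-\alpha)\ln d}{2\ln(1/\theta)}.$$

*Then $\Delta(m,\lceil cmk^*\rceil)$ tends to zero if $c>1$, and to one if $0<c<1$.*

Thus the optimal number of steps per draw decreases as $\alpha$ increases, that is, as more draws are requested.

## 5. Conclusion

A run of a positive Harris chain contains independent draws at an asymptotic rate determined exactly by duplication and rare events. For a nonatomic chain with a transition density and a compact transition operator, the rate is that of an independent pool. Under the conditions of Corollary 3 it is attained by a simple sorting algorithm.

Theorem 1 concerns a fixed chain and rules that may use its law. It gives no efficient general construction, and when $R=\infty$ it says only that no linear pool size suffices. An explicit optimal rule for general samplers with $R>D$ remains to be found.

## Appendix. Proofs

### A.1. Three coupling lemmas

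Say that a random finite multiset *covers* a finite measure $\mu$ with error $\delta$ if it can be coupled with a Poisson process of intensity $\mu$ so as to contain that process, with multiplicities, with probability at least $1-\delta$. By thinning, it then covers every smaller measure. For a union of independent multisets, the measures and the errors add.

A Poisson process of intensity $tf$ consists of the first $\mathrm{Po}(t)$ terms of an i.i.d. sequence. Hence, if the pool covers $tf$ with error $\delta$, then

$$\Delta(m,M)\le\delta+\Pr\{\mathrm{Po}(t)<m\}.\tag{6}$$

The rule draws the indices of the first $m$ terms from their conditional law given the pool, using arbitrary indices when the coupling fails.

**Lemma 1.** *Let $U_1,\ldots,U_n$ be generated sequentially, with $U_i$ having conditional density $q_i$ with respect to a $\sigma$-finite measure $\lambda$. Let $G_i=\sum_{j\le i}E_jq_j$, where the $E_j$ are independent standard exponential variables, independent of the sequence. These variables can be coupled with a Poisson process $\Pi$ of intensity $\lambda(dx)\,dy$, $y>0$, so that the points of $\Pi$ with $y\le G_n(x)$ are exactly the $(U_i,G_i(U_i))$.*

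*For a nonrandom integrable $v\ge0$, the probability that $\Pi$ has a point with $G_n(x)<y\le v(x)$ is at most $\mathrm E\int(v-G_n)_+d\lambda$. In particular, the $U_i$ cover $v\lambda$ with this error.*

*Proof.* We use Proposition 4.1 of Popov and Teixeira (2015), which states the following. For a probability density $q$, let $E$ be the least $t$ for which some point of $\Pi$ has $y\le tq(x)$, and let $U$ be the first coordinate of that point. Then $E$ is standard exponential, $U$ has density $q$, and the remaining points, lowered by $Eq$, form a copy of $\Pi$. These three objects are independent.

Apply this successively with $q_1,\ldots,q_n$. After obtaining $U_i$, draw any other variables of step $i$ from their conditional law given $U_i$ and the earlier steps. This reproduces the required joint law. Given all $n$ steps, the points above $G_n$ form a Poisson process with the original intensity. Taking the expected number of them below $v$ gives the bound. ∎

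**Lemma 2.** *Let $0\le w\le K$ be a measurable function of $k$ variables, and let $u$ be the sum of the $k$ one-dimensional marginal densities of $wh^k$. For each $\delta>0$, the coordinates of a Poisson process of intensity $nwh^k$ cover $n(u-\delta)_+h$ with error tending to zero as $n\to\infty$.*

*Proof.* Let $w_j\le K$ be the marginal density of the first $j$ coordinates, and let $w_0$ be the total mass, which we may assume positive. Condition on the number of vectors, and generate them one coordinate at a time. Given its first $j-1$ coordinates $y$, the next coordinate of a vector has density $w_j(y,\cdot)/w_{j-1}(y)$. Let $G$ be the final function in Lemma 1, with $\lambda=h$.

Define $G^C\le G$ by replacing each exponential variable $E$ by $\min(E,C)$, and deleting the terms with $w_{j-1}(y)<1/C$. Unconditionally, $G^C(x)$ is compound Poisson with jumps in $[0,kC^2K]$. For $h$-almost every $x$,

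$$\begin{aligned}\frac{\mathrm E\,G^C(x)}n&=(1-e^{-C})\sum_{j=1}^k\int w_j(y,x)\,1\{w_{j-1}(y)\ge1/C\}\,h^{j-1}(dy)\\&\ge u(x)-kKe^{-C}-K\sum_{j=1}^kh^{j-1}\{0<w_{j-1}<1/C\}.\end{aligned}$$

Fix $C$ so that the subtracted terms total at most $\delta/2$. This choice does not depend on $x$.

A compound Poisson variable $W$ with nonnegative jumps satisfies $\Pr(W\le\mathrm EW-z)\le\exp\{-z^2/(2\mathrm{Var}\,W)\}$ for $z>0$. Hence $\Pr[G(x)<n\{u(x)-\delta\}]\le e^{-cn}$ for some $c>0$ free of $x$. As $u\le kK$, the error in Lemma 1 is at most $nkKe^{-cn}$. ∎

The next lemma extends the selection theorem for random sets (Artstein (1983)) from points to subsets.

**Lemma 3.** *Let $(x_1,\ldots,x_T)$ be a random sequence with $\mathrm ET<\infty$, and let $\mathcal F$ be a measurable random family of subsets of $\{1,\ldots,T\}$ containing $\emptyset$. Suppose that a finite measure $\mu$ satisfies*

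$$\mu(\varphi)\le\mathrm E\max_{s\in\mathcal F}\sum_{i\in s}\varphi(x_i)\quad\text{for all }0\le\varphi\le1.\tag{7}$$

*Then there is a randomized choice $S\in\mathcal F$ whose intensity $\mathrm E\sum_{i\in S}\delta_{x_i}$ is at least $\mu$.*

*In particular, if $\mu(A)\le\Pr(x_i\in A\text{ for some }i)$ for all $A$, then at most one point can be selected so that the intensity is exactly $\mu$.*

*Proof.* A randomized choice is a family $(p_s)$ of nonnegative random variables, indexed by the nonempty finite sets of positive integers, with $\sum_sp_s\le1$ and $p_s=0$ when $s\notin\mathcal F$. These families form a compact convex set in the product of the weak-star topologies of $L^\infty$.

The map $p\mapsto\lambda_p(\varphi)=\mathrm E\sum_sp_s\sum_{i\in s}\varphi(x_i)$ is affine. It is continuous, because restricting the expectation to $\{T\le n\}$ leaves finitely many terms and changes it by at most $\mathrm E(T;T>n)$. The minimax theorem of Fan (1953) therefore gives

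$$\min_p\sup_\varphi\{\mu(\varphi)-\lambda_p(\varphi)\}=\sup_\varphi\min_p\{\mu(\varphi)-\lambda_p(\varphi)\}.$$

The right side is at most zero by (7), which proves the first claim.

For the second, let $\mathcal F$ consist of the sets of size at most one. Then (7) follows by taking $A=\{\varphi>z\}$ and integrating over $z\in(0,1)$. Thinning reduces the intensity to $\mu$. ∎

### A.2. Regeneration

On an enlarged probability space, a positive Harris chain splits into an almost surely finite initial segment and a stationary one-dependent sequence of cycles (Asmussen (2003, Section VII.3)). The cycles have finite mean length $\ell$, and the mean number of visits of $(X_i)$ to $A$ in a cycle is $\ell h(A)$.

Fix $N\ge1$, and call $N$ consecutive cycles a *group*. Successive groups are stationary and one-dependent. Groups separated by single cycles are i.i.d. Let $T$ be the length of a group, and let $\nu(A)$ be the probability that a group visits $A$. Then

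$$\nu(A)\le N\ell\,h(A)\le\mathrm E(T;\text{ the group visits }A).\tag{8}$$

**Lemma 4.** *(i) As $h(A)\to0$ through positive values, $\limsup f(A)/\nu(A)\le R/(N\ell)$.*

*(ii) For $0\le\varphi\le1$, the expected maximum of $\sum_{i\in s}\varphi(X_i)$ over the free subsets $s$ of a group is at least $N\ell\Lambda(\varphi)$.*

*Proof.* (i) By (8), $\nu=\nu(A)$ is positive and tends to zero. Assume that $\nu\le1/4$, and put $\nu'=\nu/(1-2\nu)\le2\nu$. Let $r_j$ be the probability that group $j$ visits $A$, given that no earlier group does. Then $r_1=\nu$, and one-dependence gives $r_j\le\nu/(1-r_{j-1})$, as in the proof of the Lovász local lemma. By induction, $r_j\le\nu'$.

Fix $0<\eta<1$, and let $J=\lfloor(1-\eta)/\nu\rfloor$. The first $J$ groups miss $A$ with probability at least $(1-\nu')^J\to e^{-(1-\eta)}$. With probability tending to one, their total length exceeds $(1-\eta)JN\ell$. For every $n$, the initial segment visits $A$ with probability at most $nh(A)+\Pr(\text{its length exceeds }n)$, so this probability tends to zero.

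Thus eventually $\tau(A)\ge\lfloor(1-\eta)JN\ell\rfloor$. Letting $\eta\to0$ gives $\liminf\tau(A)\nu(A)\ge N\ell$. Since $f(A)\to0$, the claim follows from (2).

(ii) Let $W_j$ be the maximum in group $j$. Subsets of free sets are free, so the maximum over $\{1,\ldots,M\}$ is at most the length of the initial segment plus the sum of $W_j$ over the groups meeting that interval. After division by $M$, this bound tends almost surely to $\mathrm EW_1/(N\ell)$. The maximum divided by $M$ is at most one, so the reverse Fatou lemma applies. ∎

### A.3. Proof of Theorem 1

**[Necessity]** Suppose that $M=\lceil cm\rceil$ and that some rules have errors $\delta_m\to0$.

Fix $\eta>0$. Given $A$ with $f(A)>0$, take $m=\lceil(1+\eta)/f(A)\rceil$. If the pool misses $A$, so does the output. Hence the pool misses $A$ with probability at most $e^{-1-\eta}+\delta_m$. For small $f(A)$ this is less than $e^{-1}$, and so $\tau(A)\le\lceil cm\rceil$. Therefore $R\le c(1+\eta)$.

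If the selected index set $s$ is not free, a permutation of the output lies in $N_s$. The union of these sets over all $s$ and all permutations is $f^m$-null. So the selected set is free with probability at least $1-\delta_m$. For $0\le\varphi\le1$ it follows that

$$m\{f(\varphi)-\delta_m\}\le\mathrm E\sum_{j=1}^m\varphi(Y_j)\le\mathrm E\max_{s\text{ free}}\sum_{i\in s}\varphi(X_i)+m\delta_m.$$

Dividing by $m$ and taking limits gives $f(\varphi)\le c\Lambda(\varphi)$. Thus $\rho\ge\max(D,R)$.

**[Finiteness]** Let $R<\infty$. By Lemma 4(i), $f(A)/\nu(A)$ is bounded for $0<h(A)\le\epsilon$, for some $\epsilon>0$. By (8) and the integrability of $T$, $\nu(A)$ is bounded away from zero for $h(A)>\epsilon$. Hence $\nu(A)\ge cf(A)$ for all $A$ and some $c>0$.

Lemma 3 selects at most one point from a group, with intensity $cf$. Applied to $\mathrm{Po}(n)$ independent groups, this gives a Poisson process of intensity $ncf$. The law of large numbers and (6) show that $\rho<\infty$. By necessity, $D<\infty$ as well.

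**[Sufficiency]** We may assume that $D$ and $R$ are finite. Fix $N$, an integer $J\ge2$, and

$$0<\kappa<\kappa'<N\ell/\max(D,R).$$

*Step 1. Two selections.* By Lemma 4(i), there is $\epsilon>0$ such that $\kappa f(A)\le\nu(A)$ whenever $h(A)\le\epsilon$. For any $B$ with $h(B)\le\epsilon$, Lemma 3 therefore selects at most one point from a group with intensity $\kappa f|_B$. This selection uses only groups that visit $B$.

By (1), Lemma 4(ii) and Lemma 3, there is also a choice $S$ of a free subset of a group whose intensity has $h$-density $u\ge\kappa'\omega$. On $\{|S|=k\}$, the values selected by $S$, in time order, have a subprobability density $w_k$ with respect to $h^k$. Indeed, for an $h^k$-null set $F$, each of the countably many events $\{X_s\in F\setminus N_s\}$ has probability zero.

*Step 2. Truncation.* For an integer $K$ and a set $B$, put $S_{K,B}=S$ if the following three conditions hold:

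- $1\le|S|\le K$;
- $w_{|S|}\le K$ at the selected values;
- the group does not visit $B$.

Otherwise put $S_{K,B}=\emptyset$. Let $u_{K,B}\le u$ be the density of its intensity. On $\{|S_{K,B}|=k\}$, the selected values have a subprobability density bounded by $K$.

If $S\ne\emptyset$, the first two conditions hold almost surely for large $K$. By (8), the probability that the third fails tends to zero with $h(B)$. Since $|S|\le T$, we have $u_{K,B}\to u$ in $L^1(h)$ whenever $K\to\infty$ and $h(B)\to0$. Define

$$F(K,B)=\{x:\omega(x)>0,\ u_{K,B}(x)<\kappa\omega(x)+1/K\}.$$

Because $u>\kappa\omega$ on $\{\omega>0\}$, we obtain $h\{F(K,B)\}\to0$ in the same limit.

Now put $B_0=\emptyset$ and $B_{j+1}=B_j\cup F(K,B_j)$. By induction on $j$, $h(B_j)\to0$ as $K\to\infty$ for each fixed $j$. Fix $K$ so that $h(B_J)\le\epsilon$. The sets $C_j=B_{j+1}\setminus B_j$, $0\le j<J$, are disjoint.

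*Step 3. Covering everything except $C_j$.* Fix $j<J$ and take $\mathrm{Po}(n)$ independent groups. Those that visit $B_j$ and those that do not form independent Poisson processes of groups.

From the first kind, make the one-point selection of Step 1 with $B=B_j$. The result is exactly a Poisson process of intensity $n\kappa f|_{B_j}$.

From the second kind, select $S_{K,B_j}$. The selected vectors of lengths $1,\ldots,K$ form independent Poisson processes with bounded densities. Apply Lemma 2 to each with $\delta=K^{-2}$. Together their coordinates cover $n(u_{K,B_j}-1/K)_+h$ with vanishing error. Outside $B_{j+1}$, this measure is at least $n\kappa f$.

Consequently the $\mathrm{Po}(n)$ groups cover the restriction of $n\kappa f$ to the complement of $C_j$, with error tending to zero as $n\to\infty$.

*Step 4. Averaging.* Use an independent batch of groups for each $j<J$. Every point belongs to at most one $C_j$. Hence $\mathrm{Po}(Jn)$ independent groups cover $(J-1)n\kappa f$ with vanishing error.

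Take these groups from the chain, separated by single cycles. They lie within the first $\{1+o_p(1)\}Jn(N+1)\ell$ states. By (6),

$$\rho\le\frac{J(N+1)\ell}{(J-1)\kappa}.$$

Let $J\to\infty$, then $\kappa\uparrow N\ell/\max(D,R)$, and finally $N\to\infty$. This gives $\rho\le\max(D,R)$. ∎

### A.4. Proofs of Corollaries 1 and 2

Write $\mathcal E(u)=\langle u,(I-P)u\rangle$, and let $\lambda(A)$ be the infimum of $\mathcal E(u)/\|u\|^2$ over nonzero $u$ vanishing on $A$. We first show that, for positive $\lambda_n\to0$,

$$\lambda(A_n)\ge\lambda_n\quad\Longrightarrow\quad\limsup_n\lambda_n\tau(A_n)\le1.\tag{9}$$

Let $P_A$ be the transition operator killed on $A$. On functions vanishing on $A$, the semigroup $\exp\{-s(I-P_A)\}$ has norm at most $e^{-s\lambda(A)}$, as is seen by differentiating the squared norm of an orbit. So the first $1+\mathrm{Po}(s)$ states miss $A$ with probability at most $e^{-s\lambda(A)}$. Take $s=(1+\eta)/\lambda_n$. Since $\mathrm{Po}(s)/s\to1$ in probability, eventually $\tau(A_n)\le\lceil(1+\eta)s\rceil$. This proves (9).

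In (2) we may restrict attention to $A\subset\{\omega>0\}$, and then $f(A)\to0$ implies $h(A)\to0$. If $u$ vanishes on $A$, the Cauchy–Schwarz inequality gives $\mathrm{Var}_h(u)\ge h(A)\|u\|^2$. Thus $\lambda(A)\ge\gamma_0h(A)$, and (9) yields

$$R\le\gamma_0^{-1}\operatorname{ess\,sup}\omega.\tag{10}$$

**Corollary 1.** If $\Phi>0$, apply (10) and Theorem 1.

Conversely, let $\rho<c<\infty$. Then $R<\infty$, so $h(A)\tau(A)$ is bounded for $0<h(A)\le\epsilon$, for some $\epsilon>0$. Choose $m$ with $(1-\epsilon)^m+\Delta(m,\lceil cm\rceil)<e^{-1}$. Then $\tau(A)\le\lceil cm\rceil$ whenever $h(A)>\epsilon$. Hence $h(A)\tau(A)\le C$ for some $C$ and all $A$ of positive measure. A union bound gives

$$1-e^{-1}\le h(A)+\tau(A)\Pr(X_1\notin A,X_2\in A).$$

By stationarity, the last probability equals $\Pr(X_1\in A,X_2\notin A)$. Therefore $\Phi\ge(1/2-e^{-1})/C>0$. ∎

**Corollary 2.** On each pattern of moves and holds, the values of the successive holding periods have a joint density. Two equal values lie in an $h^2$-null set. So, almost surely, a set is free exactly when it has at most one index in each holding period. Counting each period at its last index gives $\Lambda(\varphi)=h(a\varphi)$, and hence $D=\operatorname{ess\,sup}(\omega/a)$.

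Next, $h(a1_A)\ge\mathcal E(1_A)\ge\gamma_0h(A)\{1-h(A)\}$. Taking small sets shows that $a\ge\gamma_0$ almost everywhere. With (10), this gives the upper bound on $\rho$.

In the compact case put $\bar Q=(Q+Q^*)/2$, so that $\mathcal E$ is the quadratic form of $a-\bar Q$. By Weyl's theorem, the essential spectrum of this operator is bounded away from zero. By ergodicity, its null space consists of the constants. Hence $\gamma_0>0$.

As $h(A)\to0$, the functions $1_A/\sqrt{h(A)}$ tend weakly to zero, so $\|\bar Q1_A\|^2=o\{h(A)\}$. Let $u$ vanish on $A$ and have mean $c$. Write $u=c-c1_A-v$, where $v$ vanishes on $A$ and has mean $-ch(A)$. Then $\|u\|^2=c^2\{1+h(A)\}+\|v\|^2$, and

$$\mathcal E(u)=c^2\mathcal E(1_A)-2c\langle\bar Q1_A,v\rangle+\mathcal E(v).$$

Here $\mathcal E(1_A)=h(a1_A)-o\{h(A)\}$ and $\mathcal E(v)\ge\gamma_0\{\|v\|^2-c^2h(A)^2\}$. The middle term is at most $\gamma_0\|v\|^2/2+2c^2\|\bar Q1_A\|^2/\gamma_0$ in absolute value. Thus, uniformly in $u$,

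$$\mathcal E(u)\ge c^2\big[h(a1_A)-o\{h(A)\}\big]+\tfrac12\gamma_0\|v\|^2.$$

It follows that $\lambda(A)\ge\{1-o(1)\}h(a1_A)$. By (9), $R\le D$, and Theorem 1 gives $\rho=D$. ∎

### A.5. Proofs of Theorem 2 and Corollary 3

Under (3), write $\bar u$ for the stationary mean of $u$, and put $V(u)=(1-\gamma)\|u\|^2+\gamma\bar u^2$. Separating the means and using the Cauchy–Schwarz inequality gives

$$|\langle u,Pv\rangle|\le\sqrt{V(u)V(v)}.\tag{11}$$

This comparison with a chain that either holds or restarts is in the spirit of León and Perron (2004).

**Lemma 5.** *Assume* (3). *Let $\psi\ge0$ satisfy $\mathrm E\psi(Z_0)=1$ and $\mathrm E\psi(Z_0)^2\le\chi<\infty$. Put $W=\sum_{j=1}^nE_j\psi(Z_{j-1})$, with $E_j$ as in Lemma 1. For $0<\eta<1$,*

$$\mathrm E\{(1-\eta)n-W\}_+\le\frac{2\chi}{\gamma\eta}\exp\Big(-\frac{\gamma\eta^2n}{8\chi}\Big).$$

*Proof.* Set

$$b=\frac{\gamma\eta}{4\chi},\qquad\delta=\frac{b}{1+\eta/4},\qquad s=\frac b{1-\delta},\qquad\alpha=\gamma-\delta>0.$$

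Jensen's inequality, under the stationary law weighted by $\psi$, gives

$$\mathrm E\frac{b\psi}{\alpha+b\psi}\ge\frac b{\gamma+b\chi}=\frac\delta\gamma.$$

Equivalently, $\mathrm E(\alpha+b\psi)^{-1}\le1/\gamma$. The Cauchy–Schwarz inequality now gives $\gamma\bar u^2\le\mathrm E\{u^2(\alpha+b\psi)\}$, that is,

$$V(u)\le(1-\delta)\,\mathrm E\{u^2(1+s\psi)\}.\tag{12}$$

Let $\zeta=(1+s\psi)^{-1/2}$. By (11) and (12), the operator $\zeta P\zeta$ has norm at most $1-\delta$. Taking $u=\zeta^2$ in (12), and using $V(u)\ge\bar u^2$, gives $\|\zeta\|^2\le1-\delta$. Hence

$$\mathrm Ee^{-sW}=\langle\zeta,(\zeta P\zeta)^{n-1}\zeta\rangle\le e^{-\delta n}.$$

Since $\delta\le\eta/4$, we have $s(1-\eta)\le b(1-3\eta/4)$. Also $\delta\ge b(1-\eta/4)$. Using $z_+\le e^{sz}/(es)$ and $s\ge b$, the required expectation is at most $(eb)^{-1}e^{-b\eta n/2}$. ∎

**Theorem 2.** Use the coupling of Lemma 1. The map $(x,y)\mapsto(x,y/f(x))$ sends the points of $\Pi$ with $f(x)>0$ to a Poisson process of intensity $f(x)\,dx\,dy$. In increasing order of key, their first coordinates are therefore i.i.d. from $f$.

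The number of keys at most $t$ is $\mathrm{Po}(t)$. If there are at least $m$ of them, and all the corresponding points lie on or below $G_M$, then the algorithm outputs the first $m$ terms of this i.i.d. sequence. This proves (4).

For (5), use

$$(tf-G_M)_+\le\{tf-(1-\eta)Mh\}_++\{(1-\eta)Mh-G_M\}_+,$$

and apply Lemma 5 at each $x$ with $\psi=q(\cdot,x)/h(x)$. ∎

**Corollary 3.** Take $t=(1+\eta)m$ with $\eta$ small and fixed. The Poisson term in (4) tends to zero, and so does the last term of (5), by dominated convergence. With $y=(1-\eta)M/t$, the remaining term is $t\,h\{(\omega-y)_+\}$. It is zero in case (a). It is $O(me^{-sy})=o(1)$ in case (b). In case (c) it is at most $ty^{1-p}h(\omega^p1\{\omega>y\})=o(1)$.

Finally, counting the values in $A$ shows that a rule with error $\delta$ has $m\{f(A)-\delta\}\le Mh(A)$ for all $A$. This gives the last claim. ∎

### A.6. Proofs of Theorem 3 and Corollary 4

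**Theorem 3(a).** Put $t=(1+\eta)m$ and $n=\lceil(1+4\eta)m\rceil$, so that $t\le(1-\eta)^2n$. Define

$$q(z,x)=p_k(z,x)1\{p_k(z,x)\le K\},\qquad\bar q(x)=\int q(z,x)\,h(dz),\qquad B=\{\bar q<1-\eta\}.$$

Since $\bar q\le1$ and $h(1-\bar q)=\epsilon_k(K)$, we have $h(B)\le1/(\gamma L)$.

First we cover the complement of $B$. For $1\le i\le n$, let $U_i=X_{1+ik}$ if $p_k(X_{1+(i-1)k},X_{1+ik})\le K$. Otherwise let $U_i$ be an extra point, to which the reference measure gives mass one. On the original space, $U_i$ has conditional $h$-density $q(X_{1+(i-1)k},\cdot)$.

The operator $P^k$ satisfies (3) with $1/2$ in place of $\gamma$. For $x\notin B$, apply Lemma 5 with $\psi=q(\cdot,x)/\bar q(x)$ and $\chi=2K$. By Lemma 1, the first $1+nk$ states cover $th|_{B^c}$ with error at most $(8K/\eta)\exp\{-\eta^2m/(32K)\}$.

To cover $B$, take the next $n'=\lfloor5m/(\gamma L)\rfloor$ stretches of $2L$ states, and keep the last $L$ states of each as a block. By the Markov property, at a total variation cost of $n'\beta_L$ we may treat the blocks as independent of one another and of the first $1+nk$ states.

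If $u$ vanishes on $A$, then $V(u)\le\{1-\gamma h(A)\}\|u\|^2$. By (11), a block therefore misses $A$ with probability at most $e^{-\gamma Lh(A)}$. So it visits each $A\subset B$ with probability at least $\gamma Lh(A)/2$. By Lemma 3, $\mathrm{Po}\{2t/(\gamma L)\}$ independent blocks cover $th|_B$ without error.

By Chebyshev's inequality, this Poisson number exceeds $n'$ with probability at most $\gamma L/m$, and $\Pr\{\mathrm{Po}(t)<m\}\le2/(\eta^2m)$. Adding the errors in (6) proves (a).

**Theorem 3(b).** Arrange the selected indices in increasing order. At most $M/k$ of the $m-1$ gaps have length $k$ or more, so at least $r$ are shorter. Let $F=\bigcup_{1\le j<k}\{p_j>K\}$. Then $h^2(F)\le k/K$.

Let $W_1$ count the pairs $(i,i+j)$ in the pool with $1\le j<k$ and $p_j(X_i,X_{i+j})\le K$. Let $W_2$ count the ordered pairs of distinct output positions whose values lie in $F$. Every rule has $W_1+W_2\ge r$. Hence

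$$\Pr(W_2\ge r/2)\ge1-\frac{2M}r\sum_{j=1}^{k-1}\{1-\epsilon_j(K)\}.$$

Under $h^m$, the same event has probability at most $2m^2k/(rK)$. Subtracting proves (b). ∎

**Corollary 4.** Diagonalizing the bivariate normal density shows that $\ln p_j(X_0,X_j)$ has the law of

$$-\frac d2\ln(1-\theta^{2j})+\frac{\theta^j}2\sum_{i=1}^d(\xi_i^2-\xi_i'^2),$$

with independent standard normal $\xi_i$ and $\xi_i'$. Its variance is $v_j=d\theta^{2j}$, and its mean lies between $v_j/2$ and $v_j/\{2(1-\theta^2)\}$. Fix a small $\delta>0$.

For the upper bound, take $k=\lceil(1+\delta)k^*\rceil$, $K=\sqrt m$ and $L=\lceil C\ln m\rceil$. Then $v_k\le d^{\alpha-\delta(1-\alpha)}=o(\ln m)$, and Chebyshev's inequality gives $\epsilon_k(K)=o(1/\ln m)$. By Pinsker's inequality, $\beta_L=O(\sqrt d\,\theta^L)$, which is $O(m^{-2})$ for large $C$. Theorem 3(a), with $\gamma=1-\theta$, gives vanishing error for every $c>(1+4\eta)(1+\delta)$.

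For the lower bound, take $k=\lfloor(1-\delta)k^*\rfloor$ and $K=m^2$. For $j<k$ we have $v_j\ge d^{\alpha+\delta(1-\alpha)}$, which is of larger order than $\ln m$. Thus $1-\epsilon_j(K)=O(d^{-\delta(1-\alpha)})$, uniformly in $j<k$. If $M\le(1-\delta)mk$, then $r\ge\delta m-1$, and Theorem 3(b) gives

$$\Delta(m,M)\ge1-O\big(k^2d^{-\delta(1-\alpha)}+k/m\big)\to1.$$

As $\delta$ and $\eta$ can be arbitrarily small, the corollary follows. ∎

## References

Aldous, D., Lovász, L. and Winkler, P. (1997). Mixing times for uniformly ergodic Markov chains. *Stochastic Process. Appl.* **71**, 165-185.

Artstein, Z. (1983). Distributions of random sets and random selections. *Israel J. Math.* **46**, 313-324.

Asmussen, S. (2003). *Applied Probability and Queues.* 2nd edition. Springer, New York.

Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

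Černý, J. and Teixeira, A. (2016). Random walks on torus and random interlacements: macroscopic coupling and phase transition. *Ann. Appl. Probab.* **26**, 2883-2914.

Davis, R. and Resnick, S. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. *Ann. Probab.* **13**, 179-195.

de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* **128**, 3221-3252.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39**, 42-47.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* **309**, 557-580.

León, C. A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **14**, 958-970.

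Li, K.-H. (2007). Pool size selection for the sampling/importance resampling algorithm. *Statist. Sinica* **17**, 895-907.

Maddison, C. J. (2016). A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics* (Edited by T. Hazan, G. Papandreou and D. Tarlow). MIT Press, Cambridge, MA.

Ohlsson, E. (1998). Sequential Poisson sampling. *J. Official Statist.* **14**, 149-162.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **17**, 2545-2593.

Rubin, D. B. (1987). A noniterative sampling/importance resampling alternative to the data augmentation algorithm for creating a few imputations when fractions of missing information are modest: the SIR algorithm. *J. Amer. Statist. Assoc.* **82**, 543-546.

Shin, S., Pang, J. and Jun, K.-S. (2026). Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639.
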